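\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Converse to Tarsi's Theorem for Game Trees over Monotone Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tarsi (1983) proved that depth-first search is optimal on balanced AND-OR trees with independent and identically distributed leaves. We ask which other gates share this property. Let $g$ be a monotone Boolean function. We consider the trees whose layers alternate between $g$ and its dual, at the critical leaf probability. Let $\Delta$ be the least expected number of probes needed to evaluate a single gate, and let $I$ be the largest influence of an input of the gate. We show that depth-first search is optimal at every height if and only if $\Delta I=1$. For every other gate, depth-first search does not even have the optimal branching factor. If $g$ is transitive, the condition holds exactly when $g$ is itself a balanced AND-OR tree, so Tarsi's theorem extends to no further transitive gate. The same criterion holds without alternation, provided that a critical probability exists and $g$ has a directional optimal algorithm. As applications, we determine the self-similar AND-OR trees on which depth-first search is optimal at a critical probability, and we show that on recursive majority with uniform leaves, no recursion on blocks of a fixed height attains the optimal branching factor.

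\vspace{\baselineskip}

MSC[2020] 68T20; 68W40; 68Q25
\end{abstract}

\section{Introduction}

Consider a tree whose internal nodes are Boolean gates and whose leaves carry hidden random bits. An algorithm probes leaves until it knows the value of the root, and its \emph{cost} is the expected number of probes. It is \emph{depth-first} if, having entered a subtree, it stays there until the value of that subtree is known. The cost of such an algorithm can be computed one gate at a time. One would therefore like to know when the restriction to depth-first algorithms loses nothing.

The basic positive answer is due to Tarsi \cite{Ta83}. Suppose that an AND-OR tree is balanced and that its leaves follow an independent and identical distribution (IID) with probability different from $0$ and $1$. Then the left-to-right depth-first algorithm SOLVE is optimal among all algorithms. In particular, the branching factor of SOLVE found by Pearl \cite{Pe80} cannot be improved.

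Later work has located the limits of this theorem in terms of height. For independent but non-identical leaves, the conclusion survives on all AND-OR trees of height 2, as shown by Shigemizu, Suzuki and Usami \cite{SSU18}; see also Greiner et al.\ \cite{GHJM06}. It fails on the complete binary tree of height 3 \cite{Su17}. For other shapes and other gates, we know of counterexamples but of no classification. Tarsi gave an unbalanced counterexample of height 4, and \cite{GHJM06} gives trees with a large gap. For recursive majority of three, depth-first search can be improved both on worst-case inputs \cite{SW86,JKS03,MNS16} and on uniform inputs (see \cite{PSSW07}). Ito and Suzuki \cite{IS24} separate depth-first from general algorithms on worst-case inputs to an unbalanced tree.

In this paper, we ask what it is about AND and OR that makes Tarsi's theorem true. We replace AND by an arbitrary monotone gate $g$, and OR by its dual $g^*(x)=1-g(1-x_1,\dots,1-x_b)$. Following Tarsi's use of NAND trees, we write the alternating tree as a tree in which every node is labeled $1-g$. There is a unique \emph{critical} leaf probability at which all nodes have the same distribution. For $g=\mathrm{AND}$, it is the probability studied by Pearl.

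Let $\Delta$ be the least cost of evaluating one gate at the critical probability, and let $I$ be the largest probability that an input of the gate is pivotal. The best depth-first algorithm at height $h$ costs $\Delta^h$. Our main result, Theorem~\ref{theo:main}, is the following dichotomy.
\begin{itemize}
\item If $\Delta I=1$, then depth-first search is optimal at every height.
\item Otherwise, the optimal cost at height $h$ is $(\beta+o(1))^h$ for some $\beta<\Delta$.
\end{itemize}
Thus a question on infinitely many trees is decided by a computation on one gate. We also express the condition $\Delta I=1$ combinatorially, and solve it for gates whose symmetries act transitively on the inputs. Table~\ref{table:1} shows the resulting picture.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l||l|}
\hline
Gate $g$ & Depth-first optimal at every height?\\
\hline\hline
balanced AND-OR tree & Yes. Tarsi \cite{Ta83}\\ \hline
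majority of three & No. See \cite{PSSW07}\\ \hline
any other transitive monotone gate & No. Corollary~\ref{coro:transitive}\\ \hline
arbitrary monotone gate & Exactly when $\Delta I=1$. Theorem~\ref{theo:main}\\ \hline
\end{tabular}
\end{center}
\caption{Alternating trees at the critical probability}
\label{table:1}
\end{table}

Theorem~\ref{theo:plus} gives the same criterion for trees without alternation, when the gate has a directional optimal algorithm. It applies to trees obtained by stacking copies of a fixed AND-OR tree. For the height 2 trees of \cite{SSU18} with all fan-ins at least 2, a single layer is always solved optimally depth-first. At a critical probability, the stacks are all solved optimally depth-first only if the layer is balanced (Corollary~\ref{coro:andor}). Finally, Corollary~\ref{coro:blocks} shows that optimizing blocks of a fixed height and then recursing never gives the optimal branching factor for recursive majority.

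The first half of the dichotomy follows quickly from the inequality of O'Donnell, Saks, Schramm and Servedio (OSSS) \cite{OSSS05}. Our contribution is the converse, and its strategy is as follows. An optimal algorithm for a monotone gate always reaches, on some input, a state where only the AND or the OR of two inputs remains to be found. In a tall tree, these inputs are two identical subtrees, and it does not matter which comes first. We break this tie by probing a single, highly influential leaf. At height $n$, the probe costs $1$, changes a probability by about $I^n$, and guides work of size $\Delta^n$. It should therefore pay off when $\Delta I>1$. The difficulty is that the change in probability may be cancelled by a change in expected cost. We show that such a cancellation cannot persist along the path on which all answers are $1$. The idea of sampling a lower level before choosing a subtree is known from algorithms for recursive majority \cite{JKS03,MNS16}.

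Section~\ref{section:pre} contains the notation and basic lemmas, and Section~\ref{section:results} the results. In Section~\ref{section:remarks}, we explain where alternation is used and list open problems.

\section{Preliminaries}\label{section:pre}

Throughout, $0<p<1$ and $q=1-p$. Variables are independent, and each has value $0$ with probability $p$.

An \emph{algorithm} for a Boolean function $f$ is a deterministic decision tree that computes $f$ on all assignments, probes no variable twice, and stops as soon as $f$ is determined. Randomization does not help against a fixed distribution. When constructing algorithms we may allow redundant probes, since deleting them does not increase the cost.

A \emph{state} $s$ is a node of the decision tree. It consists of the set $K$ of variables probed so far and the answers $a\in\{0,1\}^K$. Its \emph{residual function} is $f$ restricted by $a$. The successors of a nonterminal state $s$ are denoted by $s0$ and $s1$. An algorithm is \emph{directional} if all its runs follow one linear order of the variables. We write $\delta_j(A)$ for the probability that $A$ probes $x_j$, so the cost of $A$ is $\sum_j\delta_j(A)$.

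A variable $x_j$ is \emph{pivotal} at an assignment $z$ if flipping $z_j$ changes $f(z)$. The probability of this event is the \emph{influence} $I_j(f)$.

A \emph{gate} is a monotone function $g$ of $b\geq2$ variables that depends on all of them. We put $I_j=I_j(g)$ and $I=\max_jI_j$, and we let $\Delta$ be the least cost of an algorithm for $g$. A gate is \emph{transitive} if the permutations of the variables that preserve it act transitively.

An \emph{AND-OR tree} has internal nodes labeled AND or OR, each with at least two children, and distinct variables at its leaves. It is \emph{balanced} if all leaves have the same depth, and nodes of equal depth have the same label and the same number of children.

\begin{defi}
Let $g$ be a gate. By $T^-(g,h)$ we denote the complete $b$-ary tree of height $h$ with all internal nodes labeled $1-g$. By $T^+(g,h)$ we denote the same tree with label $g$. The probability $p$ is \emph{critical} for either family if the label takes the value $0$ with probability $p$.
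\end{defi}

Pushing the negations of $T^-(g,h)$ to the leaves gives a tree whose layers alternate between $g$ and $g^*$. The family $T^-$ has exactly one critical probability, because $\Pr[g=1]$ decreases from $1$ to $0$ as $p$ increases from $0$ to $1$. The family $T^+$ need not have one.

Fix one of the two families and a critical $p$. Then every node has value $0$ with probability $p$. Let $\opt(h)$ be the least cost at height $h$. Given an optimal algorithm $A$ for $g$, let $S_h$ be the depth-first algorithm that runs $A$ at the root and answers each probe of $A$ by running $S_{h-1}$ on the corresponding child. Here $S_0$ probes the only leaf.

\begin{lemm}\label{lemm:basic}
At a critical probability, the following hold for both families.
\begin{enumerate}
\item The least cost of a depth-first algorithm at height $h$ is $\Delta^h$, and $S_h$ attains it.
\item $\opt(h+k)\leq\opt(h)\opt(k)$. Hence the optimal branching factor
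\[
\beta=\lim_{h\to\infty}\opt(h)^{1/h}=\inf_{h\geq1}\opt(h)^{1/h}
\]
exists, and $\beta=\Delta$ if and only if $\opt(h)=\Delta^h$ for all $h$.
\item The leaf reached through the children $j_1,\dots,j_h$ has influence $I_{j_1}\cdots I_{j_h}$ on the root.
\end{enumerate}
\end{lemm}

\begin{proof}
Run an algorithm on the top $h$ levels, and answer each of its probes by an algorithm on the subtree of height $k$ below. Whether a subtree is entered is independent of its leaves, so the two costs multiply. This proves the upper bound in (1) and, with Fekete's lemma, (2).

For the lower bound in (1), take a depth-first algorithm. For each child of the root, sample in advance one assignment conditioned on value $0$ and one conditioned on value $1$. With these samples fixed, the children that the algorithm enters are the probes of a decision tree for $g$. Hence it enters at least $\Delta$ children in expectation. When it enters a child, the leaves of that child are independent of the past, and the root cannot be determined before the child is. By induction, each entry costs at least $\Delta^{h-1}$ in expectation.

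For (3), a leaf is pivotal exactly when its path is pivotal at each gate. These events depend on disjoint subtrees.
\end{proof}

\begin{defi}
An algorithm for $f$ is \emph{tight} if the following holds at each state $(K,a)$ where it probes a variable $x_j$. Whenever $x_j$ is pivotal at an assignment $z$, it is also pivotal at the assignment obtained from $z$ by overwriting the coordinates in $K$ with $a$. A function is \emph{tight} if it has a tight algorithm.
\end{defi}

Tightness does not depend on $p$. The inequality in the next lemma is the OSSS inequality, and \cite{OSSS05} shows that equality holds for what are there called separated trees. We repeat the inductive proof, due to Lee \cite{Le10}, in order to read off the exact condition for equality.

\begin{lemm}\label{lemm:osss}
Let $A$ be an algorithm for a monotone function $f$. Then
\[
\Var f\leq pq\sum_j\delta_j(A)I_j(f),
\]
with equality if and only if $A$ is tight.
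\end{lemm}

\begin{proof}
We show that if $A$ computes a monotone $\varphi$, then every monotone $\psi$ satisfies
\begin{equation}\label{eq:cov}
\Cov(\varphi,\psi)\leq pq\sum_i\delta_i(A)I_i(\psi).
\end{equation}
If $A$ makes no probe, both sides are $0$. Otherwise let $x_j$ be its first probe. Write $\varphi_a$, $\psi_a$ and $A_a$ for the restrictions to $x_j=a$, and put $\pi_0=p$, $\pi_1=q$. Then
\[
\Cov(\varphi,\psi)=pq\,\E[(\varphi_1-\varphi_0)(\psi_1-\psi_0)]
+\sum_{a,a'}\pi_a\pi_{a'}\Cov(\varphi_a,\psi_{a'}).
\]
The first term is at most $pqI_j(\psi)$, with equality exactly when $\psi_1-\psi_0\leq\varphi_1-\varphi_0$ everywhere. For $i\neq j$, we have $\delta_i(A)=\sum_a\pi_a\delta_i(A_a)$ and $I_i(\psi)=\sum_{a'}\pi_{a'}I_i(\psi_{a'})$. Induction applied to the four pairs $(A_a,\psi_{a'})$ now gives \eqref{eq:cov}.

Take $\varphi=\psi=f$ and unfold the induction. Equality holds if and only if, for every state $(K,a)$ with next probe $x_j$ and every $a'\in\{0,1\}^K$, pivotality of $x_j$ in $f$ restricted by $a'$ implies its pivotality in $f$ restricted by $a$. This is tightness.
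\end{proof}

\begin{lemm}\label{lemm:closure}
Restrictions of tight functions are tight. On every AND-OR tree, the left-to-right depth-first algorithm $\mathrm{SOLVE}$ is tight.
\end{lemm}

\begin{proof}
Fix some variables, and let a tight algorithm use the fixed values instead of probing them. The remaining states are consistent with these values, so overwriting does not disturb them. This proves the first claim.

Call a node \emph{neutral} if it has value $1$ under an AND, or value $0$ under an OR. A leaf is pivotal exactly when all siblings of the nodes on its path to the root are neutral. When SOLVE probes a leaf, all earlier probes lie under left siblings of that path, and the answers force these siblings to be neutral. Overwriting with the answers therefore preserves pivotality.
\end{proof}

\begin{lemm}\label{lemm:tie}
Let $A$ be an optimal or a tight algorithm for a gate. Then $A$ has a state, with next probe $x_j$, whose residual function is $x_j\wedge x_k$ or $x_j\vee x_k$ for some $k\neq j$.
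\end{lemm}

\begin{proof}
At each state, the residual function depends on the probed variable. For an optimal algorithm, the probe could otherwise be saved by always continuing with the cheaper successor. For a tight algorithm, this follows from the definition, since each variable of a gate is pivotal somewhere.

The depth of $A$ is at least $2$. Take a deepest nonterminal state. Its residual function is a variable $x_k$. Let $s$ be its parent, which probes $x_j$. The residual functions $f_0$ and $f_1$ at $s0$ and $s1$ are constants or variables, and one of them is $x_k$. Moreover, $f_0\leq f_1$ and $f_0\neq f_1$. Distinct variables are incomparable, so $(f_0,f_1)$ is $(0,x_k)$ or $(x_k,1)$.
\end{proof}

Exchanging $0$ and $1$ at all nodes replaces $g$ by $g^*$ and $p$ by $q$. It exchanges the two cases of Lemma~\ref{lemm:tie}, and it preserves costs, influences, criticality and tightness. We refer to this as \emph{duality}.

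\section{Results}\label{section:results}

\begin{theo}\label{theo:main}
Let $g$ be a gate, and let $p$ be the critical probability of the family $T^-(g,h)$. The following are equivalent.
\begin{enumerate}
\item[(a)] At every height, some optimal algorithm is depth-first.
\item[(b)] $\beta=\Delta$.
\item[(c)] $\Delta I=1$.
\item[(d)] $g$ is tight and $I_1=\dots=I_b$.
\end{enumerate}
If they fail, there is $\theta>1$ such that, for all large $h$, every depth-first algorithm costs at least $\theta^h\opt(h)$.
\end{theo}

The key step is the next lemma, which holds for both families at a critical probability. Fix an optimal algorithm $A$ for $g$, and use it to define $S_n$. Let $s_0,s_1,\dots,s_m$ be the states that $A$ visits when all answers are $1$. Thus $s_0$ is the initial state, and at $s_m$ it is known that $g=1$.

For a leaf $\ell$ and a random variable $Z$, we write
\[
\nabla_\ell Z=\E[Z\mid\ell=0]-\E[Z\mid\ell=1].
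\]

\begin{lemm}\label{lemm:switch}
Suppose that $A$ has a state with residual function $x_j\wedge x_k$, and that $\opt(n+1)=\Delta^{n+1}$, where $n\geq1$. Run $S_n$ on a tree of height $n$ with root $u$, and let $0\leq l<m$. Let $B$ be the event that the first $l$ evaluated children of $u$ have value $1$, and let $\ell$ be a leaf outside these $l$ children. On $B$, let $R$ be the number of probes made after these children have been evaluated, and put
\[
X=pR-\Delta^n\one[u=0].
\]
If $\E[X\mid B]=0$, then, with all expectations conditioned on $B$,
\[
pq\,|\nabla_\ell X|\leq1.
\]
\end{lemm}

\begin{proof}
Let $v$ be the root of an independent copy of the tree. The \emph{standard} algorithm for $u\wedge v$ runs $S_n$ on $u$ and, if $u=1$, runs $S_n$ on $v$. It costs $(1+q)\Delta^n$.

No algorithm for $u\wedge v$ is cheaper. Indeed, with positive probability, $S_{n+1}$ reaches the state of $A$ with residual function $x_j\wedge x_k$. The children $j$ and $k$ are then untouched, and $S_{n+1}$ finishes by running the standard algorithm on them. A cheaper algorithm would give $\opt(n+1)<\Delta^{n+1}$.

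Fix $c\in\{0,1\}$, and modify the standard algorithm as follows. If $B$ occurs, pause after the first $l$ children and probe $\ell$.
\begin{itemize}
\item If $\ell\neq c$, continue the standard algorithm.
\item If $\ell=c$, evaluate $v$ by $S_n$. Stop if $v=0$, and resume the run on $u$ if $v=1$.
\end{itemize}
The run on $u$ ignores the extra probe, and is charged again if it needs $\ell$.

Let $B_c$ be the event that $B$ occurs and $\ell=c$. Given $B_c$, the expected remaining cost of the standard algorithm is
\[
\E[R\mid B_c]+\Delta^n\Pr[u=1\mid B_c].
\]
For the modified algorithm, after the extra probe, it is $\Delta^n+q\,\E[R\mid B_c]$. The first quantity exceeds the second by $\E[X\mid B_c]$. Since $\ell$ is independent of $B$, the total expected saving is
\[
\Pr[B]\bigl(\Pr[\ell=c]\,\E[X\mid B_c]-1\bigr).
\]
This is not positive, so $\Pr[\ell=c]\,\E[X\mid B_c]\leq1$ for both values of $c$. From $\E[X\mid B]=0$ we obtain $\E[X\mid B_0]=q\nabla_\ell X$ and $\E[X\mid B_1]=-p\nabla_\ell X$. The claim follows.
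\end{proof}

We use the lemma with a leaf of largest influence. In a tree of height $n$ with root $w$, let $\ell_n$ be the leaf reached by always moving to a fixed input of influence $I$. Let $K_n$ be the number of probes made by $S_n$, and put
\[
e_n=\nabla_{\ell_n}\one[w=0],\qquad
y_n=\nabla_{\ell_n}K_n,\qquad
\phi_n=p\,y_n-\Delta^ne_n.
\]
The value of $w$ is an increasing or a decreasing function of the leaves. Hence $|e_n|=I^n$, by Lemma~\ref{lemm:basic}. For $l=0$, the variable $X$ has mean $p\Delta^n-\Delta^np=0$. Thus, under the hypotheses of Lemma~\ref{lemm:switch},
\begin{equation}\label{eq:phi}
pq\,|\phi_n|\leq1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
By Lemma~\ref{lemm:basic}, (a) and (b) are equivalent, and their failure implies the last assertion of the theorem.

\emph{(c) and (d) are equivalent.} We have $\Var g=pq$. For an optimal algorithm $A$, Lemma~\ref{lemm:osss} gives
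\begin{equation}\label{eq:chain}
1\leq\sum_j\delta_j(A)I_j\leq\Delta I.
\end{equation}
Every $\delta_j(A)$ is positive. So (c) implies that $A$ is tight and that all influences are equal. Conversely, under (d), a tight algorithm has cost $1/I$ by Lemma~\ref{lemm:osss}. Thus $\Delta\leq1/I$, and \eqref{eq:chain} gives (c).

\emph{(c) implies (a).} At height $h$, either the root function or its complement is monotone. Its variance is $pq$, and its influences are at most $I^h$. Lemma~\ref{lemm:osss} gives $\opt(h)\geq I^{-h}=\Delta^h$.

\emph{(a) implies (c).} Assume that $\opt(h)=\Delta^h$ for all $h$. By Lemma~\ref{lemm:tie} and duality, we may assume that the optimal algorithm $A$ has a state with residual function $x_j\wedge x_k$.

For a state $s$ of $A$, let $C(s)$ be the expected number of remaining probes, and let $H(s)$ be the conditional probability that $g=1$. Since the label is $1-g$, this is the probability that the node has value $0$. Define
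\[
D(s)=\Delta H(s)-pC(s).
\]
For a nonterminal state we have $C(s)=1+pC(s0)+qC(s1)$, and hence
\begin{equation}\label{eq:rec}
D(s)=pD(s0)+qD(s1)-p.
\end{equation}
Criticality gives $D(s_0)=\Delta p-p\Delta=0$. At the other end of the path, $H(s_m)=1$ and $C(s_m)=0$, so $D(s_m)=\Delta$. Therefore there is $l<m$ such that, for $s=s_l$,
\[
D(s)=0\quad\text{and}\quad d:=D(s1)\neq0.
\]
By \eqref{eq:rec},
\begin{equation}\label{eq:d}
1+D(s1)-D(s0)=d/p.
\end{equation}

Let $n\geq1$. We apply Lemma~\ref{lemm:switch}, with this $l$, to a tree of height $n+1$ with root $u$. Let $w$ be the child of $u$ that $A$ probes in state $s$, and let $\ell$ be the leaf $\ell_n$ of the subtree under $w$.

On the event $B$, the algorithm evaluates $w$ with $K_n$ probes. If $w$ has value $a$, it continues from the state $sa$ with untouched children, each of which costs $\Delta^n$ in expectation when entered. So, given $B$ and all the leaves under $w$, the conditional expectation of $X=pR-\Delta^{n+1}\one[u=0]$ is
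\[
pK_n+p\Delta^nC(sa)-\Delta^{n+1}H(sa)=pK_n-\Delta^nD(sa).
\]
Averaging and using \eqref{eq:rec}, we get $\E[X\mid B]=-\Delta^nD(s)=0$. Conditioning on $\ell$ instead and using \eqref{eq:d}, we get
\begin{align*}
\nabla_\ell X
&=p\,y_n-\Delta^ne_n\bigl(D(s0)-D(s1)\bigr)\\
&=\phi_n+\Delta^ne_n\bigl(1+D(s1)-D(s0)\bigr)
=\phi_n+\Delta^ne_n\,d/p.
\end{align*}
Lemma~\ref{lemm:switch} bounds $pq|\nabla_\ell X|$ by $1$. Together with \eqref{eq:phi} and $|e_n|=I^n$, this yields
\[
q\,|d|\,(\Delta I)^n\leq2\qquad\text{for all }n\geq1.
\]
Hence $\Delta I\leq1$, and \eqref{eq:chain} gives (c).
\end{proof}

For transitive gates, condition (d) leaves only the trees of Tarsi's theorem.

\begin{coro}\label{coro:transitive}
For a transitive gate $g$, the following are equivalent.
\begin{enumerate}
\item For every $p\in(0,1)$ and every $h$, some optimal algorithm on $T^-(g,h)$ is depth-first.
\item At the critical probability, depth-first search has the optimal branching factor.
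\item $g$ is computed by a balanced AND-OR tree.
\end{enumerate}
\end{coro}

\begin{proof}
Clearly (1) implies (2). That (3) implies (1) is Tarsi's theorem, and it can be seen as follows. The root function of $T^-(g,h)$, or its complement, is computed by the balanced AND-OR tree that is made of alternating layers of the trees for $g$ and $g^*$. All its leaves have the same influence. By Lemmas~\ref{lemm:osss} and~\ref{lemm:closure}, SOLVE on this tree is optimal. It is also depth-first on $T^-(g,h)$.

Assume (2). By Theorem~\ref{theo:main}, $g$ is tight. We show by induction on $b$ that a tight transitive gate is computed by a balanced AND-OR tree.

By Lemma~\ref{lemm:tie} and duality, we may assume that a tight algorithm probes $x_j$ at a state with residual function $x_j\wedge x_k$. By tightness, $x_j$ can be pivotal only at assignments with $x_k=1$. A \emph{minterm} is a minimal set of variables whose being $1$ forces $g=1$. Every member of a minterm is pivotal at its indicator vector. Hence every minterm containing $j$ also contains $k$.

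For each $i$, let $U(i)$ be the intersection of the minterms containing $i$. If $i'\in U(i)$, then $U(i')\subseteq U(i)$. By transitivity, all these sets have the same size, so $U(i')=U(i)$. Thus the sets $U(i)$ partition the variables into classes of equal size. This size is at least $2$, because $j,k\in U(j)$.

Every minterm is a union of classes. Therefore $g$ is a monotone function $g'$ of the ANDs of the classes. The function $g'$ is transitive and depends on all its inputs. It is obtained from $g$ by fixing all but one variable of each class to $1$, so it is tight by Lemma~\ref{lemm:closure}. Either $g'$ is a single variable, or it is computed by a balanced AND-OR tree by induction. In both cases (3) follows.
\end{proof}

In a balanced AND-OR tree, two sibling leaves lie in the same minterms of $g$ or in the same minterms of $g^*$. No two inputs of a $k$-out-of-$b$ threshold gate with $1<k<b$ have this property. Hence, among symmetric gates, only AND and OR satisfy the conditions of Corollary~\ref{coro:transitive}.

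We now turn to trees without alternation.

\begin{theo}\label{theo:plus}
Let $g$ be a gate, and let $p$ be critical for the family $T^+(g,h)$. Suppose that $g$ has a directional optimal algorithm at $p$. Then all the conclusions of Theorem~\ref{theo:main} hold for $T^+(g,h)$.
\end{theo}

\begin{proof}
Only the implication from (a) to (c) needs a new argument. Let $A$ be directional and optimal. By Lemma~\ref{lemm:tie} and duality, we may assume that Lemma~\ref{lemm:switch} applies to $A$. In particular, \eqref{eq:phi} holds for all $n\geq1$.

Let $x_i$ be the last variable in the order of $A$, and put $\delta=\delta_i(A)>0$. The set of variables probed by $A$ does not depend on $x_i$. Moreover, $x_i$ is probed exactly when it is pivotal, so $I_i=\delta$.

Apply Lemma~\ref{lemm:switch} at height $n+1$ with $l=0$, where $\ell$ is the leaf $\ell_n$ under the child $i$. Then $\nabla_\ell R=\delta y_n$ and $\nabla_\ell\one[u=0]=\delta e_n$. Therefore
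\[
\nabla_\ell X=\delta\bigl(p\,y_n-\Delta^{n+1}e_n\bigr)
=\delta\bigl(\phi_n-(\Delta-1)\Delta^ne_n\bigr).
\]
The lemma and \eqref{eq:phi} give $pq(\Delta-1)(\Delta I)^n\leq1+1/\delta$ for all $n\geq1$. Since $\Delta>1$, we conclude that $\Delta I\leq1$. Now \eqref{eq:chain} gives (c).
\end{proof}

The hypothesis holds for all $k$-out-of-$b$ threshold gates, since every probing order has the same cost. The theorem also settles self-similar AND-OR trees.

\begin{coro}\label{coro:andor}
Let $U$ be an AND-OR tree that computes a gate $g$, and suppose that $\Pr[g=0]=p$. Put $U_1=U$, and obtain the AND-OR tree $U_{h+1}$ by attaching a copy of $U_h$ at each leaf of $U$, without merging nodes.
\begin{enumerate}
\item If all leaves of $U$ have the same influence, then every $U_h$ has an optimal algorithm that is depth-first and directional.
\item Otherwise, there is $\theta>1$ such that, for all large $h$, every depth-first algorithm on $U_h$ costs at least $\theta^h$ times the optimum.
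\end{enumerate}
If $U$ is an AND of $r\geq2$ OR-gates with $a(0),\dots,a(r-1)\geq2$ leaves, then such a $p$ exists, and the first case occurs exactly when all the $a(i)$ are equal.
\end{coro}

\begin{proof}
The trees $U_h$ and $T^+(g,h)$ compute the same function. In the first case, all leaves of $U_h$ have the same influence. So SOLVE is optimal, by Lemmas~\ref{lemm:osss} and~\ref{lemm:closure}.

In the second case, let $\Delta'\geq\Delta$ be the least cost of a depth-first algorithm on $U$. It is attained by a directional algorithm, namely the one that orders the children of each node by the ratio of cost to probability of deciding the node \cite{GHJM06}. The proof of Lemma~\ref{lemm:basic}(1), with depth-first algorithms on $U$ in place of algorithms for $g$, shows that depth-first algorithms on $U_h$ cost at least $(\Delta')^h$. If $\Delta'>\Delta$, then $\beta\leq\Delta<\Delta'$. If $\Delta'=\Delta$, then Theorem~\ref{theo:plus} applies and (d) fails, so again $\beta<\Delta'$.

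For the last assertion, $\Pr[g=0]=O(p^2)$ as $p\to0$, and $\Pr[g=1]=O(q^2)$ as $q\to0$. Hence $\Pr[g=0]=p$ has a solution in $(0,1)$. A leaf of the $i$th OR-gate has influence
\[
\frac{\Pr[g=1]}{p}\cdot\frac{p^{a(i)}}{1-p^{a(i)}},
\]
which is strictly decreasing in $a(i)$.
\end{proof}

A natural way to improve on depth-first search is to find an optimal algorithm for height $k$ and apply it recursively. This gives the branching factor $\opt(k)^{1/k}$. The next corollary limits what this method can achieve.

\begin{coro}\label{coro:blocks}
Consider $T^-(g,h)$ at the critical probability, and suppose that $\Delta I>1$. Then $\beta<\opt(k)^{1/k}$ for every odd $k$. If $g=g^*$, this holds for every $k\geq1$. In particular, it holds for every $k\geq1$ for recursive majority of any odd fan-in $b\geq3$, with uniformly distributed leaves.
\end{coro}

\begin{proof}
Let $f_k$ be the root function at height $k$ or its complement, whichever is monotone. It is a gate with $b^k$ inputs.

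If $k$ is odd, then $T^-(f_k,h)$ and $T^-(g,kh)$ have the same root function, and $p$ is critical for both. If $g=g^*$, then $p=1/2$, and $f_k$ is the $k$-fold composition of $g$, which is self-dual. In this case $p$ is again critical for both trees, and their root functions agree up to complementation for every $k$. In either case, the gate $f_k$ has least cost $\opt(k)$, and its trees have optimal branching factor $\beta^k$.

Suppose that $\beta^k=\opt(k)$. By Theorem~\ref{theo:main}, $f_k$ is tight and has equal influences. The numbers $I_1^k,\dots,I_b^k$ are among these influences, so $I_1=\dots=I_b$. Fix all leaves outside one bottom gate so that this gate is pivotal. The resulting restriction of $f_k$ is $g$, which is therefore tight by Lemma~\ref{lemm:closure}. Thus (d) holds for $g$, contrary to $\Delta I>1$.

Majority is self-dual, and it satisfies $\Delta I>1$ by Corollary~\ref{coro:transitive} and the observation after it.
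\end{proof}

\section{Concluding remarks}\label{section:remarks}

\subsection{Difference between the alternating and non-alternating cases}

Theorem~\ref{theo:main} covers every gate, whereas Theorem~\ref{theo:plus} has an extra hypothesis. The reason lies in the last value of $D$ on the path $s_0,\dots,s_m$.

In $T^-(g,h)$, the answers $1,\dots,1$ give the node the value $0$, so $D(s_m)=\Delta$. Since $D(s_0)=0$, the function $D$ must leave zero somewhere on the path. At that point the two subtrees of Lemma~\ref{lemm:switch} are still tied, and a single leaf carries enough information to break the tie.

In $T^+(g,h)$, the same answers give the node the value $1$. The corresponding quantity then ends at $0$, and the argument does not prevent it from vanishing on the whole path. In Theorem~\ref{theo:plus}, the last variable of a directional algorithm supplies the missing nonzero term.

\subsection{Summary and future directions}

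At a critical probability, the following are now known.
\begin{enumerate}
\item (Theorem~\ref{theo:main}) On the alternating trees of a monotone gate, depth-first search is optimal at every height if $\Delta I=1$. Otherwise it is exponentially worse than optimal as the height grows.
\item (Tarsi \cite{Ta83} and Corollary~\ref{coro:transitive}) Among transitive gates, the first case consists exactly of the balanced AND-OR trees.
\item (Theorem~\ref{theo:plus}) The dichotomy in (1) holds without alternation for gates that have a directional optimal algorithm.
\end{enumerate}

We leave three questions open.
\begin{itemize}
\item Can the directionality hypothesis be removed from Theor~\ref{theo:plus}? A positive answer would extend Corollary~\ref{coro:blocks} to even $k$ for all gates.
\item Does any gate other than a balanced AND-OR tree satisfy (d) at its critical probability? Tightness alone does not force an AND-OR tree. For example, $(x_1\wedge x_2)\vee(x_2\wedge x_3)\vee(x_3\wedge x_4)$ has the following tight algorithm: probe $x_3$; then probe $x_4$ if $x_3=1$, and $x_1$ otherwise; finally probe $x_2$ if necessary. However, its influences at the critical probability $1/2$ are $1/4,1/2,1/2,1/4$.
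\item What is the value of $\beta$ when $\Delta I>1$? For an arbitrary gate, our arguments give only $1/I\leq\beta<\Delta$ on the alternating trees.
\end{itemize}

\end{document}
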